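# Minimal Order of Subanalytic Observers for Image-based Depth Estimation without Acceleration Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reduced order depth observers use one state per feature point, but they need the linear acceleration of the camera. This paper asks how many states are needed without it. For $n$ features, an analytic observer of order $n+3$ is constructed from image coordinates and camera velocities alone. For all positive gains and all initial states, it converges exponentially on each feature whose bearing is persistently excited and whose range is bounded away from zero.

A lower bound is proved for time-invariant, locally Lipschitz observers on $\mathbb R^N$ with subanalytic dynamics and an ultimately bounded state. These observers are required to converge globally on each persistently excited feature, for all smooth bounded motions, with no bound on the acceleration. Their minimal order is $3$ for $n=1$ and $n+3$ for $n\ge2$. For one feature and a camera that may rotate, three states are necessary even without subanalyticity. For one feature and a camera that only translates, a $C^\infty$ observer of order two exists, although no analytic one does.

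## I. Introduction

The depths of static points can be recovered from the images of a single camera whose velocity is known. Online solutions treat this as state estimation for a perspective dynamical system (PDS). Each feature point contributes three states to the PDS, and two of them are measured. Since many features are usually tracked, the number of observer states per feature matters.

One family of observers uses only image coordinates and velocities. It includes the high-gain observer in [2], the continuous observer in [3], and the locally exponentially convergent observer in [4]. Global exponential convergence under persistence of excitation (PE) is obtained with three states in [5], and with Riccati gains in [6]. In [7], the range is estimated from a filtered regression, and prescribed initial conditions give convergence under finite excitation. All of these designs use at least $3n$ states for $n$ features.

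A second family uses one state per feature. Semi-global convergence is obtained by immersion and invariance in [8], and global exponential convergence in [9]. Both designs use a change of coordinates that contains the linear velocity, so their update laws contain the acceleration. The two families appear side by side in the work of Rotithor, Trombetta, Kamalapurkar and Dani [1], which extends both by concurrent learning (CL). The reduced order observer of [1] stores accelerations in its history stack, whereas the full order observer does not. This raises the question studied here: *must a reduced order observer use the acceleration, and how many states does it cost to do without it?*

For the observers of Section II with subanalytic dynamics, the minimal order is shown to be
$$\min\{3n,\;n+3\}.$$
Thus no reduction is possible for one feature, while for several features three extra states in total replace the acceleration. The observer that attains $n+3$ has no gain condition and no projection. Its error stays bounded without excitation, including motion along the projected ray, which is the case that motivates [1]. To the author's knowledge, neither an acceleration-free observer of order below $3n$ that converges under PE nor a lower bound above $n$ has been published.

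Several ingredients are borrowed. The change of coordinates follows the method of [8], [9], and the range is used as the unknown as in [7]. The stability proof rests on a passivity inequality of Zames–Falb type [10]. The lower bound uses a smooth-input version of the infinite-time relaxation theorem of [11].

## II. Camera Motion Model

Let $p_i=[X_i\;Y_i\;Z_i]^T$ with $Z_i>0$, $i=1,\dots,n$, be static points expressed in the camera frame. Their image coordinates are $s_i=[x_i\;y_i]^T=[X_i\;Y_i]^T/Z_i$. Stacked vectors are written $p$, $s$, $Z$, and $p$ is called the *scene*. The camera has attitude $R$ and body-frame linear and angular velocities $u=(v,\omega)$, so that
$$\dot p_i=-\omega\times p_i-v,\qquad \dot R=R[\omega]_\times. \tag{1}$$
The range is $r_i=\|p_i\|$. The bearing $b_i=p_i/r_i=[s_i^T\;1]^T/\sqrt{1+\|s_i\|^2}$ is measured. With $\Pi_i=I-b_ib_i^T$,
$$\dot r_i=-b_i^Tv,\qquad \dot b_i=-\omega\times b_i-\frac{\Pi_iv}{r_i}. \tag{2}$$
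The bearing in a non-rotating frame, $\beta_i=Rb_i$, satisfies $\dot\beta_i=-R\Pi_iv/r_i$.

**Definition 1.** A motion is *admissible* if $u$ is bounded and $C^\infty$ on $[0,\infty)$, and each $p_i$ stays in a compact subset of $\{Z_i>0\}$.

**Definition 2.** Feature $i$ is *$\mu$-excited* on $[t,t+T]$ if
$$\int_t^{t+T}\big(I-\beta_i\beta_i^T\big)\,d\tau\ \ge\ \mu I. \tag{3}$$
It is *PE* if (3) holds for all $t\ge0$ with fixed $T,\mu>0$.

*Remark 1.* This is the PE condition of [5]. The condition in [1] bounds $\int\Omega_i\Omega_i^T$ from below, where $\Omega_i=[x_iv_Z-v_X\;\;y_iv_Z-v_Y]$. On an admissible motion, $\|\Omega_i\|$ is comparable to $\|\dot\beta_i\|$, and the two conditions are equivalent when $\dot v$ is bounded (cf. [5, Lemma 2.2]). If $\dot v$ is unbounded, vibrations of vanishing amplitude can satisfy the condition in [1], so (3) is used here.

An *acceleration-free observer of order $N$* is a system
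$$\dot\zeta=F(\zeta,s,u),\qquad \hat Z=h(\zeta,s,u),\qquad \zeta\in\mathbb R^N, \tag{4}$$
where $F$ and $h$ are locally Lipschitz on $\mathbb R^N\times\mathbb R^{2n}\times\mathbb R^6$. The features may be coupled in any way.

**Definition 3.** The observer (4) is *convergent* if the following hold for all admissible motions and all initial states.

- **(C1)** The solution exists on $[0,\infty)$, and $\hat Z_i-Z_i\to0$ for each feature $i$ that is PE.
- **(C2)** For each compact set $\mathcal K$ of scenes and velocities there is a constant $B$ such that $\limsup_{t\to\infty}\|\zeta\|\le B$ whenever $(p,u)$ stays in $\mathcal K$ and all features are PE.

It is *convergent under translations* if (C1) and (C2) hold for the admissible motions with $\omega\equiv0$.

No rate of convergence is required. Condition (C1) is imposed feature by feature, so that a point at the focus of expansion does not excuse errors on the other points.

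**Problem Definition:** Determine the least order of a convergent acceleration-free observer.

## III. Acceleration-free Observer of Order $n+3$

The observer has one vector $w\in\mathbb R^3$ shared by all features and one scalar $\kappa_i$ per feature. For gains $k,\lambda>0$, it is defined by
$$\begin{aligned}
\dot w&=-\omega\times w+v-\lambda w,\\
\dot\kappa_i&=-k\,b_i^T(v-\lambda w)\,\kappa_i+e^{-kw^Tb_i}\big(k\,w^T\Pi_iv-b_i^Tv\big),\\
\hat r_i&=\kappa_i\,e^{kw^Tb_i},\qquad \hat Z_i=\hat r_i\big/\sqrt{1+\|s_i\|^2}.
\end{aligned}\tag{5}$$
This system has the form (4) with real analytic $F$ and $h$. It is a cascade of linear equations, so its solutions exist as long as the motion does.

By (2) and (5), the rotation terms cancel in
$$\frac{d}{dt}(w^Tb_i)=b_i^T(v-\lambda w)-\frac{w^T\Pi_iv}{r_i}.$$
Hence $\dot{\hat r}_i=-b_i^Tv+k\,w^T\Pi_iv\,(1-\hat r_i/r_i)$, and the error $z_i=r_i-\hat r_i$ obeys the scalar linear equation
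$$\dot z_i=-k\,\frac{w^T\Pi_iv}{r_i}\,z_i. \tag{6}$$
The depth error satisfies $|Z_i-\hat Z_i|\le|z_i|$.

## IV. Stability Analysis for the Observer of Order $n+3$

The coefficient in (6) can have either sign, because $w$ lags behind $v$. Its integral, however, has a geometric form. The vector $w$ is the displacement of the camera from a virtual viewpoint that trails it with time constant $1/\lambda$. Seen from that viewpoint, feature $i$ is at $q_i=p_i+w$. Let $\gamma_i$ be the parallax angle between $p_i$ and $q_i$, taken as zero when $q_i=0$, and define
$$S_i=\|q_i\|(1-\cos\gamma_i),\qquad D_i=(\|q_i\|+r_i)(1-\cos\gamma_i).$$
Theorem 1 covers arbitrary motion, and Theorem 2 covers finite and persistent excitation. Both need only locally integrable velocities and $r_i>0$.

**Theorem 1.** *For all $k,\lambda>0$ and all initial states,*
$$z_i(t)=z_i(0)\exp\Big(kS_i(0)-kS_i(t)-k\lambda\int_0^tD_i\,d\tau\Big). \tag{7}$$
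*In particular, $|z_i(t)|\le e^{2k\|w(0)\|}|z_i(0)|$ without any excitation.*

*Proof:* See Appendix A.

**Theorem 2.** *Suppose that $r_i\ge\underline r>0$, and that feature $i$ is $\mu$-excited on $m$ non-overlapping intervals of length $T$ in $[0,t]$. Then*
$$|z_i(t)|\le e^{2k\|w(0)\|-m\alpha}\,|z_i(0)|,\qquad \alpha=\tfrac12\,k\lambda e^{-\lambda T}\underline r\,\mu. \tag{8}$$
*If the feature is PE, one can take $m=\lfloor t/T\rfloor$, so the convergence is global and exponential. The observer (5) is convergent in the sense of Definition 3.*

*Proof:* See Appendix B.

*Remark 2.* With $w(0)=0$, one excited interval gives $|z_i|\le e^{-\alpha}|z_i(0)|$ at all later times, and $\alpha$ is proportional to $k$. In the notation of [1], the ultimate bound on the inverse depth error in [1, Theorem 4] is $\bar K\bar\sigma(M-1)\bar\chi/(\bar K\sigma_1-L_g)$. Since $\sigma_1\le(M-1)\bar\sigma$, no gain takes that bound below $\bar\chi$, the variation of the inverse depth over the stack. On the other hand, (5) does not drive the error to zero after a single excited interval, as the larger observer in [7] does.

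*Remark 3.* Consider an admissible motion on which feature $i$ is PE. Measurement errors of size $\delta$ in $s_i$ and $u$ change $w$, and the coefficients of the $\kappa_i$ equation, by $O(\delta)$. That equation is linear, and it is uniformly exponentially stable by (8) applied from any initial time. The ultimate depth error is therefore $O(\delta)$ for small $\delta$.

## V. Lower Bounds on the Observer Order

A continuous map is *subanalytic* if its graph is a subanalytic set [12]. Real analytic maps, continuous semialgebraic maps and their compositions are subanalytic. The class therefore allows exponentials, norms, saturations, maxima and minima.

**Theorem 3.** *If (4) is convergent under translations and $F$ is subanalytic, then $N\ge\min\{3n,n+3\}$.*

*Proof:* See Appendix C.

The proof first switches the velocity rapidly, which makes any observer act as one that is affine in $v$. This averaged observer must be able to rest at the correct estimate of every scene. Its rest states therefore contain a manifold of codimension at most $N-n$ in $(\zeta,s)$. If the codimension is too small, the camera can move back and forth while keeping the observer on that manifold. The motion produces parallax, but the observer only retraces its path and returns to the same wrong estimate.

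**Corollary 1.** *The least order of a convergent acceleration-free observer with subanalytic $F$ is $3$ for $n=1$ and $n+3$ for $n\ge2$. It is attained by an analytic observer that converges exponentially under PE.*

*Proof:* The lower bound is Theorem 3. For $n\ge2$, the upper bound is Theorem 2. For $n=1$, take $\dot{\hat p}=-\omega\times\hat p-v-k\Pi_1\hat p$, with the third component of $\hat p$ as output. In a non-rotating frame this is the observer of [5, Lemma 3.1], whose error is globally exponentially stable under PE. ∎

*Remark 4.* If $\dot v$ is measured, the least order is $n$. To attain it, delete the $w$ equation in (5), replace $v-\lambda w$ by $\dot v+\omega\times v$, and replace $w$ by $v$ elsewhere. Then (6) becomes $\dot z_i=-kr_i\|\dot\beta_i\|^2z_i$. Testing (3) against $\beta_i(t)$ and using the Cauchy–Schwarz inequality gives $\int_t^{t+T}\|\dot\beta_i\|^2\ge\mu/T^2$.

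Conversely, apply one of the periodic inputs in the proof of Lemma 3 to scenes with a common image. Sampling at multiples of the period shows that the locally Lipschitz output map, with its other arguments fixed, sends $\mathbb R^N$ onto a set containing $[1,2]^n$. Hence $N\ge n$. For $n\ge2$ and subanalytic dynamics, the acceleration thus saves exactly three states.

The next two results show what subanalyticity contributes when there is one feature.

**Theorem 4.** *For $n=1$, every convergent acceleration-free observer has $N\ge3$, whether or not $F$ is subanalytic.*

*Proof:* See Appendix D.

**Theorem 5.** *For $n=1$, there is an acceleration-free observer of order two, with $F$ and $h$ of class $C^\infty$, that is convergent under translations.*

*Proof:* See Appendix E.

Subanalyticity therefore cannot be replaced by smoothness in Theorem 3, and rotations are essential in Theorem 4. The observer of Theorem 5 is built from a nowhere differentiable function and is not proposed for practical use.

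*Remark 5.* The motion that defeats the observer in Theorem 3 has a bounded, smooth velocity, as required by Assumption 2 of [1]. Its acceleration may be unbounded. If $F$ is affine in $v$, the averaged observer is the observer itself and Lemma 1 is not needed. The bound then holds even if (C1) and (C2) are required only for periodic translations.

*Remark 6.* If (C1) is required only when all features are PE, the proof of Theorem 3 still gives $N\ge n+2$. For $N\le n+1$, the space $\mathcal V(\eta^*)$ in Appendix C has dimension at least two, so it contains a vector parallel to none of the bearings.

## VI. Examples

The following cases are evaluated in closed form. No simulations or experiments are reported.

### A. Orbiting a feature

Let the camera circle a feature at range $r$ with angular rate $\varpi$. Identify the plane of motion with $\mathbb C$ in a non-rotating frame. Then $\dot q=\lambda(p-q)$ has the steady state $q=\lambda p/(\lambda+\mathrm i\varpi)$. It follows that $\tan\gamma=|\varpi|/\lambda$, $\|q\|=r\cos\gamma$ and $D=r\sin^2\gamma$. By (7), the asymptotic decay rate of the error is exactly
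$$\frac{k\lambda r\varpi^2}{\lambda^2+\varpi^2}.$$

### B. Moving along the projected ray

Let $w(0)=0$. Suppose the camera makes one lateral move that satisfies (3), and then approaches the feature along its ray, as in grasping or landing. The lateral move multiplies the error by at most $e^{-\alpha}$. During the approach $\Pi v=0$, so by (6) the range error keeps this reduced value, however much the depth changes.

## VII. Conclusion

An observer of order $n+3$ was given for the depths of $n$ features. It uses no acceleration, image derivative or history stack. Among convergent observers with subanalytic dynamics, this order is minimal for $n\ge2$, and the full order $3$ is minimal for $n=1$. The lower bounds do not cover time-varying, discontinuous or hybrid observers. Two cases remain open: non-subanalytic observers for $n\ge2$, and observers that are not affine in $v$ and need only converge when the acceleration is bounded.

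## Appendix

The lower bounds use two published facts and three lemmas.

**Fact 1** ([14], [15]). Let a differential equation on $\mathbb R^N$ have a continuous right-hand side that is $T$-periodic in time and locally Lipschitz in the state. Suppose all solutions exist in forward time and satisfy $\limsup\|\zeta\|\le B$ with a common $B$. Then there is a $T$-periodic solution.

**Fact 2** ([12], [13]). Let $F_0,F_1$ be continuous subanalytic maps on a Euclidean space, and let $K$ be compact and semialgebraic. Then $K\cap F_0^{-1}(0)$ is a finite union of analytic submanifolds, on each of which $F_1$ is analytic.

**The averaged system.** Let $d=6$ if the observer is assumed convergent. Let $d=3$, with $u$ identified with $v$, if it is assumed convergent under translations. Let $e_1,\dots,e_d$ be the coordinate vectors of the input space. On $\mathcal U=\{u:\|u\|_\infty<1/d\}$ define
$$\theta_\ell^\pm(u)=\frac1{2d}\pm\frac{u_\ell}{2}.$$
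These weights are positive, sum to one, and average the vectors $\pm e_\ell$ to $u$.

Write (1) and (4) together as $\dot\xi=f(\xi,u)$, where $\xi=(p,R,\zeta)$, and put
$$\bar f(\xi,u)=\sum_{\ell,\pm}\theta^\pm_\ell(u)\,f(\xi,\pm e_\ell).$$
Since (1) is linear in $u$, the *averaged system* $\dot\xi=\bar f(\xi,u)$ consists of (1) and
$$\dot\zeta=F_0(\zeta,s)+F_1(\zeta,s)\,u, \tag{9}$$
where
$$F_0=\frac1{2d}\sum_{\ell,\pm}F(\cdot,\cdot,\pm e_\ell),\qquad F_1e_\ell=\tfrac12\big[F(\cdot,\cdot,e_\ell)-F(\cdot,\cdot,-e_\ell)\big].$$

For a continuous $\bar u:J\to\mathcal U$ on a compact interval, define the *switched input* $u_M$ as follows. Divide $J$ into $M$ equal cells. Divide each cell $C$ into consecutive pieces of lengths $\int_C\theta^\pm_\ell(\bar u)\,dt$, in the order $+e_1,-e_1,\dots,+e_d,-e_d$. On each piece, apply the corresponding vector multiplied by a rescaled copy of a smooth function $\varphi_M:[0,1]\to[0,1]$. This function vanishes near $0$ and $1$, and equals one outside a set of measure at most $1/M$.

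The input $u_M$ is smooth, satisfies $\|u_M\|\le1$, and vanishes near the ends of $J$. For any continuous path $\bar\xi$ in the domain of $f$, uniform continuity gives
$$\max_{t,t'\in J}\Big\|\int_t^{t'}\big[f(\bar\xi,u_M)-\bar f(\bar\xi,\bar u)\big]\,d\tau\Big\|\to0\quad\text{as }M\to\infty. \tag{10}$$

**Lemma 1** (cf. [11]). *Let $\bar\xi$ solve the averaged system on $[0,\infty)$ with a continuous input $\bar u$ in $\mathcal U$, and let $T>0$. There are a smooth input $u$, with $\|u\|\le1$ and $u(jT)=0$ for $j=0,1,\dots$, and a solution of $\dot\xi=f(\xi,u)$ such that $\xi(t)-\bar\xi(t)\to0$.*

*Proof:* Let $J_j=[jT,(j+1)T]$. Choose $\delta_j\in(0,2^{-j}]$ so that all depths are positive on the closed $\delta_j$-neighborhood of $\bar\xi(J_j)$. Let $L_j$ be a Lipschitz constant of $f(\cdot,u)$ on that neighborhood, valid for $\|u\|\le1$. Set
$$\epsilon_0=\tfrac12\delta_0,\qquad \epsilon_{j+1}=\tfrac12\min\{\delta_{j+1},\,\epsilon_je^{-L_jT}\}.$$
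On $J_j$, let $u$ be a switched input for which the quantity in (10) is at most $\epsilon_{j+1}$.

Suppose a solution is within $\epsilon_{j+1}$ of $\bar\xi$ at time $(j+1)T$. By Gronwall's inequality in reverse time, it extends backward over $J_j$ and satisfies
$$\|\xi-\bar\xi\|\le2\epsilon_{j+1}e^{L_jT}\le\epsilon_j\quad\text{on }J_j.$$
The solution $\xi^m$ with $\xi^m(mT)=\bar\xi(mT)$ therefore satisfies this bound for every $j<m$. By the Arzelà–Ascoli theorem, a subsequence of $(\xi^m)$ converges locally uniformly to a solution that satisfies it for every $j$. ∎

**Lemma 2.** *Let the observer satisfy (C1). Consider a solution of the averaged system in which $\bar p$, $\bar\zeta$ and the continuous input $\bar u\in\mathcal U$ are $T$-periodic. If $\Pi_i\bar v\not\equiv0$ along it, then $h_i(\bar\zeta(0),\bar s(0),0)=\bar Z_i(0)$.*

*Proof:* The unit vector $\bar\beta_i$ is continuous and nonconstant on $J_0$, so it does not stay in one line. It is therefore $2\mu$-excited on $J_0$ for some $\mu>0$. On $J_j$ it is a rotated copy of the same curve, so it is $2\mu$-excited there as well.

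The motion given by Lemma 1 approaches this one and is therefore admissible. Along it, feature $i$ is $\mu$-excited on $J_j$ for all $j\ge j_0$, for some $j_0$. It is thus PE with window $(j_0+2)T$. Applying (C1) at the times $jT$ proves the claim. ∎

**Lemma 3.** *Let the observer satisfy (C1) and (C2), and let $\mathcal P$ be a compact set of scenes. There is a constant $B$ such that, for each scene $(s^*,Z^*)\in\mathcal P$, some $\zeta^*$ satisfies*
$$\|\zeta^*\|\le B,\qquad F_0(\zeta^*,s^*)=0,\qquad h(\zeta^*,s^*,0)=Z^*.$$

*Proof:* Start from the given scene and apply the switched input $u_M$ for $\bar u=0$ on $[0,1]$, extended periodically. Each piece $-e_\ell$ undoes the preceding piece $+e_\ell$. The motion thus has period $1/M$ and stays within $O(1/M)$ of the scene. For large $M$, all these motions lie in one compact set $\mathcal K$ that depends only on $\mathcal P$. The translation $e_1$ is parallel to no bearing, because $Z_i>0$. Hence all features are PE.

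By (C2) and Fact 1, the observer has a $1/M$-periodic solution $\zeta_M$, and $\|\zeta_M\|\le B$. By (C1) and periodicity, $h(\zeta_M(0),s^*,0)=Z^*$. Along a subsequence, $\zeta_M(0)\to\zeta^*$. Since $\zeta_M$ varies by $O(1/M)$,
$$0=M\int_0^{1/M}F(\zeta_M,s,u_M)\,dt\ \longrightarrow\ F_0(\zeta^*,s^*).$$
The other two properties pass to the limit by continuity. ∎

### A. Proof of Theorem 1

Drop the index $i$ and express all vectors in the non-rotating frame, which preserves inner products. Then
$$\dot p=-v,\qquad \dot w=v-\lambda w,\qquad \dot q=\lambda(p-q),\qquad \dot b=-\Pi v/r.$$
At a zero of $q$ one has $\dot q=\lambda p\ne0$, so such zeros are isolated. Using $\Pi q=\Pi w$, for almost every $t$,
$$\frac{d}{dt}\|q\|=\lambda(r\cos\gamma-\|q\|),\qquad
\frac{d}{dt}(q^Tb)=\lambda(r-\|q\|\cos\gamma)-\frac{w^T\Pi v}{r}. \tag{11}$$
The function $S=\|q\|-q^Tb$ is locally absolutely continuous. Subtracting the two identities gives
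$$\frac{w^T\Pi v}{r}=\dot S+\lambda D.$$
Integrating (6) now yields (7). The bound follows from $S,D\ge0$ and $S=\|p+w\|-\|p\|-w^Tb\le2\|w\|$. ∎

### B. Proof of Theorem 2

Work in the same frame, and let (3) hold on $[t_0,t_1]$ with $t_1=t_0+T$. Choose a constant unit vector $\nu$ with $\nu^Tq(t_1)=\|q(t_1)\|$. The function $\psi=\|q\|-\nu^Tq$ is nonnegative and vanishes at $t_1$. By (11) and $\dot q=\lambda(p-q)$,
$$\dot\psi+\lambda\psi=\lambda r\big[(1-\nu^Tb)-(1-\cos\gamma)\big].$$
Multiply by $e^{\lambda(\tau-t_0)}$ and integrate over $[t_0,t_1]$. The left side becomes $-\psi(t_0)\le0$, so
$$\int_{t_0}^{t_1}e^{\lambda(\tau-t_0)}r(1-\cos\gamma)\,d\tau\ \ge\ \int_{t_0}^{t_1}e^{\lambda(\tau-t_0)}r(1-\nu^Tb)\,d\tau\ \ge\ \frac{\underline r\,\mu}{2}.$$
The last step uses $1-\nu^Tb\ge\frac12\big(1-(\nu^Tb)^2\big)$ and (3). Since $D\ge r(1-\cos\gamma)$, it follows that $k\lambda\int_{t_0}^{t_1}D\,d\tau\ge\alpha$. Summing over the $m$ intervals in (7) proves (8), and hence (C1).

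For (C2), the first equation of (5) gives $\limsup\|w\|\le\sup\|v\|/\lambda$. Also $\kappa_i=(r_i-z_i)e^{-kw^Tb_i}$ with $z_i\to0$. The resulting ultimate bound depends only on $\mathcal K$ and the gains. ∎

### C. Proof of Theorem 3

Take $d=3$, and suppose that $N<\min\{3n,n+3\}$.

*Step 1: a manifold of rest states.* Let $\mathcal S\subset\mathbb R^{2n}$ be a compact box with nonempty interior on which $s_1,\dots,s_n$ are distinct. Apply Lemma 3 to $\mathcal P=\mathcal S\times[1,2]^n$, and let
$$E=\{(\zeta,s):\ \|\zeta\|\le B,\ s\in\mathcal S,\ F_0(\zeta,s)=0\}.$$
The image of $E$ under the Lipschitz map $(\zeta,s)\mapsto(s,h(\zeta,s,0))$ contains $\mathcal P$. Hence $E$ has Hausdorff dimension at least $3n$. By Fact 2, $E$ contains an analytic submanifold $\Sigma$ of dimension at least $3n$ on which $F_1$ is analytic. Its codimension $c$ in $\mathbb R^{N+2n}$ satisfies $c\le N-n$.

*Step 2: a velocity that preserves it.* Put $\eta=(\zeta,s,Z)$ and $\mathcal M=\Sigma\times(0,\infty)^n$. The true depths on $\mathcal M$ are thus arbitrary. Because $F_0=0$ on $\Sigma$, the averaged system at points of $\mathcal M$ reads $\dot\eta=G(\eta)v$, with $G$ analytic on $\mathcal M$. Define
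$$\mathcal V(\eta)=\{v\in\mathbb R^3:\ G(\eta)v\in T_\eta\mathcal M\}.$$
Locally this is the kernel of an analytic $c\times3$ matrix, so $\dim\mathcal V\ge3-c$. On the nonempty open set where the rank of that matrix is maximal, $\mathcal V$ is an analytic vector bundle. Since $h$ does not depend on $Z$, this open set contains a point $\eta^*$ with
$$Z_i^*\ne h_i(\zeta^*,s^*,0)\qquad\text{for all } i. \tag{12}$$

If $n=1$, then $c\le1$, so $\mathcal V(\eta^*)$ contains a vector that is not parallel to $b_1$. If $n\ge2$, then $c\le2$, so it contains a nonzero vector. That vector cannot be parallel to both $b_1$ and $b_2$, since $s_1^*\neq s_2^*$. In both cases there are an index $i$ and a local analytic section $V$ of $\mathcal V$ with $\Pi_iV\ne0$ near $\eta^*$.

*Step 3: a periodic motion with a wrong estimate.* The vector field $GV$ is tangent to $\mathcal M$. Let $\Gamma$ be its integral curve in $\mathcal M$ with $\Gamma(0)=\eta^*$. For small $\epsilon>0$, set
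$$\bar\eta(t)=\Gamma\big(\epsilon(1-\cos t)\big),\qquad \bar v(t)=\epsilon\sin t\;V(\bar\eta(t)).$$
This is a $2\pi$-periodic solution of the averaged system, with $\bar v\in\mathcal U$ and $\Pi_i\bar v\not\equiv0$. Lemma 2 gives $h_i(\zeta^*,s^*,0)=Z_i^*$, which contradicts (12). ∎

### D. Proof of Theorem 4

Take $d=6$, and suppose that $N\le2$. Lemma 3, applied to a point on the optical axis, gives $\zeta^*$ with $F_0(\zeta^*,0)=0$. Choose a depth $Z>0$ with $Z\ne h(\zeta^*,0,0)$.

For $a\in\mathbb R^2$, let $u=\Lambda a$ denote the input
$$v=[a_1\;a_2\;0]^T,\qquad \omega=[a_2\;\;-a_1\;\;0]^T/Z.$$
By (1), these inputs keep the point at $p=[0\;0\;Z]^T$, and $\|\Pi v\|=\|a\|$. Equation (9) becomes
$$\dot\zeta=F_0(\zeta,0)+A(\zeta)\,a,\qquad A(\zeta)=F_1(\zeta,0)\Lambda\in\mathbb R^{N\times2}.$$

If $A(\zeta^*)$ has a nontrivial kernel, take a small constant $a\ne0$ in it. Then $\bar\zeta\equiv\zeta^*$ is a solution. Otherwise $N=2$ and $A$ is invertible near $\zeta^*$. In that case take
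$$\bar\zeta(t)=\zeta^*+[\epsilon\sin t\;\;0]^T,\qquad a=A(\bar\zeta)^{-1}\big(\dot{\bar\zeta}-F_0(\bar\zeta,0)\big).$$
This $a$ is continuous and periodic, is of size $O(\epsilon)$, and is nonzero at $t=0$.

In both cases Lemma 2 applies and gives $h(\zeta^*,0,0)=Z$, a contradiction. ∎

### E. Proof of Theorem 5

Let $\phi:\mathbb R\to\mathbb R$ be continuous and nowhere differentiable, and put $W(s)=y+\phi(x)$ for $s=[x\;y]^T$.

Any Lipschitz curve $s(t)$ on a compact interval along which $W$ is constant is itself constant. Indeed, suppose $x(t_0)\ne x(t_1)$. The variation of $\phi$ between these two values is at most the variation of $y(t)$, which is finite. Then $\phi$ is differentiable almost everywhere on an interval, which is impossible. So $x$ is constant, and therefore so is $y$.

Every closed subset of $\mathbb R^3$ is the zero set of a nonnegative $C^\infty$ function. Take such functions for $\{\sigma\le W(s)\}$ and $\{\sigma\ge W(s)\}$, and subtract the second from the first. The result is a smooth function $g(\sigma,s)$ with the same sign and the same zeros as $\sigma-W(s)$. Let $\Psi(\sigma,s)=\int_0^\sigma g(\tau,s)\,d\tau$, and define the observer
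$$\dot\sigma=-g,\qquad \dot\kappa=-g^2\kappa+e^{\Psi}\big(\Omega\,\nabla_s\Psi-v_Z\big),\qquad \hat Z=\kappa e^{-\Psi},$$
with $\Omega$ as in Remark 1. For $\omega=0$, (1) gives $\dot Z=-v_Z$ and $\dot s=\Omega^T/Z$. Hence
$$\frac{d}{dt}\big(Ze^\Psi-\kappa\big)=-g^2\,\big(Ze^\Psi-\kappa\big). \tag{13}$$
Let $\bar W$ be the maximum of $|W|$ on a compact set containing $s(t)$. By the sign of $g$, the state $\sigma$ is bounded and $\limsup|\sigma|\le\bar W$. By (13), $\kappa$ is bounded too, so solutions exist for all time.

Let the feature be PE with constants $T,\mu$, and suppose that $\int_0^\infty g^2\,dt<\infty$. The shifted curves $(\sigma,s)(jT+\cdot)$ on $[0,T]$ are uniformly bounded and uniformly Lipschitz, so a subsequence converges uniformly. Along the limit, $g\equiv0$, so $\sigma$ is constant and $W(s)=\sigma$. The limit curve $s$ is therefore constant. But $R$ is constant and (3) passes to the limit, which is a contradiction.

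Thus $\int_0^\infty g^2\,dt=\infty$, and (13) gives $Ze^\Psi-\kappa\to0$. Since $\Psi$ is bounded along the solution, (C1) holds. Together with $\limsup|\sigma|\le\bar W$, this also gives (C2). ∎
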